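\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\Problem}{\textsc{EMB}}
\newcommand{\ProblemT}{\textsc{EMB(2)}}
\newcommand{\VC}{\textsc{Vertex Cover}}
\newcommand{\Cost}{\mathrm{F}}
\newcommand{\Thr}{\mathit{Th}}
\newcommand{\dist}{\mathit{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Hardness of Virtual Network Embedding with Two Replicas:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuerst, Pacut and Schmid showed that it is NP-hard to embed a virtual
cluster with minimum footprint when its input data is replicated, even
in a balanced tree of height three with two replicas per chunk type.

We give a short proof of their theorem by a direct reduction from
Vertex Cover. Its correctness rests on one inequality. It needs no
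link capacities, and it works for every fixed height of at least two
and all fixed positive bandwidth demands.

Like the original proof, ours uses virtual machines that process no
chunk. A separate short argument shows that the two-replica problem is
also hard without them, in uncapacitated trees of height two, if the
bandwidth for chunk access may grow with the instance.
\end{abstract}

\section{Introduction}

A batch-processing job in a datacenter uses the network twice. Its
virtual machines first read their input, and then exchange
intermediate results. A good placement therefore keeps the machines
near the data and near one another. When each piece of data is stored
in several places, one must also choose which copy to read.

Fuerst, Pacut and Schmid~\cite{fps15} proved that the resulting
problem is NP-hard in balanced trees of height three, even with two
copies of each piece of data. They reduce from satisfiability. Link
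capacities force the same number of machines into every variable
gadget, and clause gadgets with further capacities bring the number of
copies down to two. Two counting lemmas are needed to show that the
capacities have the intended effect.

\textbf{Our Contributions.} We prove the same theorem with one
reduction and no auxiliary lemma (Theorem~\ref{thm:main}). A piece of
data with two copies is an edge of a graph, and the number of machines
is a budget for covering the edges. The proof thus needs no variable
gadgets, clause gadgets or capacities, and no large penalty for remote
access. It applies to every fixed height $h\ge2$, and the only result
it cites is the NP-hardness of \VC.

As a supplement, which the main proof does not use,
Theorem~\ref{thm:noidle} treats height two when no machine may be
idle. There we do use a large penalty for remote access.

\section{Model}\label{sec:model}

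We work in the model of~\cite{fps15}, which we restate here.

\subsection{Background and Practical Motivation}

The model describes a MapReduce job~\cite{mapreduce} in a datacenter
whose network is abstracted as a tree. Bandwidth is reserved between
the machines, following the \emph{virtual cluster}
abstraction~\cite{oktopus}, and also between each machine and the data
that it reads.

\subsection{Fundamental Parts}

\textbf{\emph{The Substrate Network.}} The physical network is a
rooted tree whose leaves are \emph{servers}. Every link has a
capacity, which may be unlimited. The tree is \emph{uncapacitated} if
all capacities are unlimited, and \emph{balanced of height $h$} if
every server is exactly $h$ links from the root.

\textbf{\emph{The Input Data.}} There are $\tau$ \emph{chunk types}.
Each has one or more \emph{replicas}, which lie on distinct servers
specified by the instance.

\textbf{\emph{The Virtual Network.}} The instance also specifies a set
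$V$ of $n$ virtual machines, called \emph{nodes}, and two bandwidth
demands $b_1,b_2>0$. A \emph{solution} places the nodes on distinct
servers, selects one \emph{active} replica of each chunk type, and
assigns each active replica to a node. We write $\mu(v)$ for the set
of replicas assigned to node $v$. This set may be empty, in which case
$v$ is \emph{idle}.

A solution reserves bandwidth $b_1$ along the path from each active
replica to its node, and $b_2$ along the path between each pair of
nodes, idle or not. It is \emph{feasible} if the reservations respect
all capacities. We call it \emph{local} if every active replica is
assigned to a node on the server that stores it.

\subsection{Optimization Objective}

Let $\dist$ denote the number of links between two locations. The
\emph{footprint} of a node $v$ is
\[
\Cost(v)=
\underbrace{b_1\sum_{c\in\mu(v)}\dist(v,c)}_{\text{transportation}}
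+\underbrace{\frac{b_2}{2}\sum_{v'\in V\setminus\{v\}}\dist(v,v')}
_{\text{inter-connect}} .
\]
The objective is to minimize $\Cost=\sum_{v\in V}\Cost(v)$, which is
the total reservation over all links. A solution is local exactly when
all its transportation terms vanish.

\subsection{Decision problem}

Given an instance and a threshold $\Thr$, the problem \Problem{} asks
whether some feasible solution has $\Cost\le\Thr$. The problem
\ProblemT{} is its restriction to at most two replicas per chunk type.

\section{Hardness of problem with two replicas}\label{sec:main}

An instance of \VC{} is a graph $G=(U,E)$ with $m=|E|\ge1$ edges,
together with an integer $k$, where $1\le k\le|U|$. The question is
whether some set of $k$ vertices contains an endpoint of every edge.
This problem is NP-hard~\cite{karp}.

\medskip
\textbf{Construction.} Fix an integer $h\ge2$ and positive rationals
$b_1,b_2$. Given $G$ and $k$, we build the following instance in
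polynomial time.
\begin{enumerate}
\item \emph{Tree:} For each vertex $u\in U$, create a switch whose
  children are $m$ servers $(u,e)$, one for every $e\in E$. These
  servers form the \emph{rack} of $u$. Join each switch to the root by
  its own path of $h-1$ links. All capacities are unlimited.
\item \emph{Chunks:} For each edge $e=\{u,w\}$, create a chunk type
  $c_e$ with replicas on $(u,e)$ and $(w,e)$.
\item \emph{Nodes and threshold:} Set $n=km$ and $\Thr=n\cdot f(m)$,
  where
  \[
  f(a)=b_2\bigl((a-1)+h(n-a)\bigr).
  \]
\end{enumerate}

\textbf{Proof of correctness.} A rack is \emph{full} if all its
servers host nodes, and \emph{empty} if none does.

\begin{theorem}\label{thm:main}
  \ProblemT, and hence \Problem, is NP-hard. For every fixed integer
  $h\ge2$ and all fixed positive rationals $b_1,b_2$, this holds on
  uncapacitated balanced trees of height $h$, with exactly two
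  replicas per chunk type and at most one replica per server.
\end{theorem}

\begin{proof}
  Consider any solution, and a node $v$ whose rack holds $a$ nodes in
  total. Then $a-1$ nodes are at distance $2$ from $v$ and $n-a$ nodes
  are at distance $2h$, so the inter-connect term of $v$ is $f(a)$. We
  have $a\le m$, and $f$ is strictly decreasing because $h\ge2$. Hence
  \[
  \Cost(v)\ \ge\ f(a)\ \ge\ f(m),
  \]
  and $\Cost(v)=f(m)$ exactly when the transportation term of $v$
  vanishes and its rack is full. Summing over the $n$ nodes gives
  \begin{equation}\label{eq:tight}
    \Cost\le\Thr
    \iff
    \text{the solution is local and every rack is full or empty.}
  \end{equation}
  We now show that $G$ has a vertex cover of size $k$ if and only if
  such a solution exists.

  ($\Rightarrow$) Fill the racks of the $k$ cover vertices with the
  $km$ nodes. For each edge $e$, choose an endpoint $u$ in the cover,
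  and assign the replica on $(u,e)$ to the node on $(u,e)$. This
  solution is local, and every rack is full or empty.

  ($\Leftarrow$) There are $km$ nodes, so exactly $k$ racks are full.
  For each edge $e$, the active replica of $c_e$ lies on $(u,e)$ for
  an endpoint $u$ of $e$. By locality this server hosts a node, so the
  rack of $u$ is full. Thus the $k$ vertices with full racks cover
  every edge.
\end{proof}

The case $h=3$ gives both theorems of~\cite{fps15} (Theorems~1 and~3
there), including the bound on the height. We add three observations
on the model.
\begin{enumerate}
\item The solution built in ($\Rightarrow$) assigns at most one chunk
  to each node. The theorem therefore also holds if this limit is
  imposed on all solutions.
\item If capacities must be finite, give every link capacity $\Thr$.
  Every solution with $\Cost\le\Thr$ remains feasible.
\item Under the other restrictions of the theorem, height one is easy.
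  All placements then have the same inter-connect cost, and every
  remote access costs $2b_1$. It is therefore optimal to put
  $\min(n,\tau)$ nodes on replicas of distinct types.
\end{enumerate}

\subsection{Hardness of problem without idle nodes}\label{sec:noidle}

The reduction above uses idle nodes, as do those of~\cite{fps15}. This
subsection goes beyond their theorem and shows that idle nodes can be
avoided.

We reduce from \textsc{Max-Cut} in cubic graphs. Given a $3$-regular
graph $G=(U,E)$ with $m$ edges and an integer $0\le k\le m$, the
question is whether $U$ has a partition into two parts that leaves at
most $k$ edges \emph{uncut}, that is, inside a part. This problem is
NP-hard~\cite{yannakakis,ak,bk}.

\medskip
\textbf{Construction.} Take the tree and the chunks constructed above
for $h=2$, and delete all servers that store no replica. Each rack now
has three servers. Set
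\[
n=\tau=m,\qquad b_2=1,\qquad \Thr=2m(m-2)+2k,\qquad b_1=\Thr+1 .
\]

\textbf{Proof of correctness.} In an orientation of $G$, call a vertex
\emph{mixed} if its in-degree is $1$ or $2$.

\begin{theorem}\label{thm:noidle}
  With $b_2=1$ and $b_1$ part of the input, \ProblemT{} is NP-hard on
  instances with $n=\tau$ and an uncapacitated balanced tree of height
  two with three servers per rack. This holds whether or not each node
  is required to process exactly one chunk.
\end{theorem}

\begin{proof}
  Since $b_1>\Thr$, only local solutions can meet the threshold. In a
  local solution, the $m$ active replicas lie on $m$ distinct servers,
  and these host all the nodes. In particular, each node processes
  exactly one chunk. Direct each edge $e$ towards the endpoint $u$ for
  which the replica on $(u,e)$ is active. Every orientation of $G$
  arises from a local solution in this way, and the number $a_u$ of
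  nodes in the rack of $u$ is the in-degree of $u$.

  As before, each of these nodes has footprint $f(a_u)$, which now
  equals $2m-1-a_u$. Since $\sum_u a_u=m$,
  \[
  \Cost=\sum_{u\in U}a_u(2m-1-a_u)
       =2m(m-2)+\sum_{u\in U}a_u(3-a_u).
  \]
  A term of the last sum is $2$ if $u$ is mixed and $0$ otherwise.
  Thus the threshold can be met if and only if some orientation has at
  most $k$ mixed vertices. By Lemma~\ref{lem:orient} below, this holds
  if and only if some partition leaves at most $k$ edges uncut.
\end{proof}

\section{The Orientation Lemma}

The following lemma is used only for Theorem~\ref{thm:noidle}. The
correspondence between cuts and orientations of cubic graphs appears
in Kelk, Pardi, Scornavacca and van Iersel~\cite{kelk}. We include a
proof for completeness.

\begin{lemma}[Orientation Lemma]\label{lem:orient}
  A $3$-regular graph has an orientation with at most $k$ mixed
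  vertices if and only if its vertex set has a partition $(A,B)$ with
  at most $k$ uncut edges.
\end{lemma}

\begin{proof}
  ($\Rightarrow$) Let $A$ consist of the vertices of in-degree at
  least $2$, and $B$ of the others. An edge inside $A$ is the only
  edge leaving its tail, and that tail is mixed. An edge inside $B$ is
  the only edge entering its head, and that head is mixed. This maps
  the uncut edges injectively to mixed vertices.

  ($\Leftarrow$) Direct the cut edges from $B$ to $A$, and the other
  edges arbitrarily. A mixed vertex of $A$ is the tail of an edge
  inside $A$, and a mixed vertex of $B$ is the head of an edge inside
  $B$. Choosing one such edge for each mixed vertex maps the mixed
  vertices injectively to uncut edges.
\end{proof}

\section{Related Work}\label{sec:relwork}

The model and the hardness of \Problem{} and \ProblemT{} are due to
Fuerst, Pacut and Schmid~\cite{fps15}. We keep three of their ideas:
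subtrees with one leaf per constraint, idle nodes that fill these
subtrees, and a threshold under which the inter-connect cost keeps
nodes together. The penalty $b_1=\Thr+1$ in Section~\ref{sec:noidle}
is also theirs. The simplification comes from the source problem.
Satisfiability needs a separate choice for each variable, which they
enforce by capacities, and it becomes easy with two literals per
clause. \VC{} needs only one global budget, which the number of nodes
already provides, and it is hard with two choices per constraint.

The same authors extended their study in~\cite{icnp} (with Costa) and
in~\cite{tcs}. These papers reduce from three-dimensional matching,
with one subtree per triple and a threshold that forces the occupied
subtrees to be full. This is the closest precedent
for~\eqref{eq:tight}. That reduction needs three replicas, and the
two-replica results of~\cite{tcs} add further gadgets, together with
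either capacities or several chunks per node.\footnote{We describe the
reductions of~\cite{icnp,tcs} from memory and have not rechecked them
against the full texts. None of our proofs depends on them.}

Theorem~\ref{thm:noidle} amounts to observing that \ProblemT{}
contains a known orientation problem. Kelk et al.~\cite{kelk} proved
that maximizing the number of sources and sinks is hard in cubic
graphs. Earlier, Cardinal, Fiorini and Joret~\cite{cfj} proved
hardness for every objective that strictly favors more unbalanced
in-degree sequences. For the complexity of virtual network embedding
without replicated data, see~\cite{rost,pankratov}.

\section{Summary and Conclusion}

One reduction from \VC{} shows that virtual cluster embedding with two
replicas per chunk type is NP-hard in uncapacitated balanced trees of
any fixed height $h\ge2$, for any fixed positive bandwidth demands. At
height two the problem also stays hard without idle nodes, provided
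that the access bandwidth is part of the input.

\end{document}
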